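\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1} - }
\newcommand{\pf}{\par\noindent{\bf Proof} - }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\title{\LARGE\bf An Exact Condition for Decentralized Mean-Square Stabilization over Multiple Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note determines when a noisy linear plant, whose sensors and actuators sit behind separate erasure channels, can be stabilized in mean square by several control stations with no link between them. The channel model comes from \cite{GaroneTAC,GaroneProofs}, where one unit collects all measurements and all acknowledgments. Here each station sees only its own sensors, and acknowledgments may be present or absent. The stations can signal to each other through the plant, so the LQG problem is in general nonclassical and nonconvex \cite{Wit}. We show that the finiteness of its cost is nevertheless governed by convex problems. There are two main results.

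\begin{itemize}
\item Theorem (Reduction) holds for every plant and every division of the channels among the stations. It assumes Gaussian noise, a nonsingular process noise covariance, and losses that satisfy a mixing condition. The latter covers i.i.d. losses and stationary Markov losses with positive transition probabilities. The theorem says that the stability region does not grow if every delivered input hands all that its sender knows to every station that senses it. Moreover, the plant is stabilizable if and only if some member of an explicit sequence of least squares problems has value below a fixed threshold.
\item Theorem (LMI) turns this into a finite test, made of an eigenvector condition and an LMI. It assumes reliable sensors, independent Bernoulli actuator losses, and a nonzero transfer function from each actuator to each station.
\end{itemize}

The controllers are nonlinear, and this cannot be avoided. In the last example they tolerate any loss probability below $1/4$, while linear time-varying controllers need one below $10^{-5}$.

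Without losses, decentralized stabilizability is classical. Fixed modes obstruct linear time-invariant control \cite{WD}, and signaling by time-varying controllers removes all but the quotient fixed modes \cite{KHY,AM,GA}; see also \cite{PSnet}. In that theory a message may take any finite time to arrive. With losses, the time needed to report a lost packet changes the stability region. Exact results with losses are known for one controller with acknowledgments \cite{GaroneTAC,Sch,PSkf}, for one controller without reliable acknowledgments that receives exact state measurements \cite{Sch,Imer,GSC}, and for particular architectures with remote and local controllers \cite{LX,OAN}. We know of no earlier exact condition for arbitrary stations.

Several ideas below are borrowed. The lower bound adapts the theory of static and partially nested teams \cite{Radner,HC}. Hiding data in the low-order digits of an input goes back to \cite{Bismut,SA}, where inputs are observed exactly. Signaling through a noisy plant appears in \cite{SM}, and the detection of losses from the output in \cite{ESM}. Separating superposed signals by rational independence is the principle of real interference alignment \cite{Mot}. The finite test uses the common information approach \cite{NMT}, a mean-square small gain argument \cite{Elia}, and a triangle inequality on delays like that of \cite{RCL}. The main new step is a code with which all stations relay all their data at once and with no added delay. It works in spite of noise, unknown losses and an unknown state of arbitrary size.

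\medskip
Consider the plant
\begin{equation}\label{plant}
x_{k+1}=Ax_k+BN_ku_k+w_k,\qquad y_k=\Gamma_k(Cx_k+v_k),\qquad k\ge0,
\end{equation}
with $x_k\in\R^n$ and $B=[b_1\cdots b_m]$. The matrices $N_k=\diag(\nu_{1,k},\dots,\nu_{m,k})$ and $\Gamma_k$ are diagonal with entries in $\{0,1\}$. The vectors $x_0,w_k,v_k$ are independent and Gaussian. The $w_k$ are centered with covariance $Q>0$, the $v_k$ are centered with a common covariance, and $x_0$ has covariance $P_0>0$.

The erasure process $\theta_k=(N_k,\Gamma_k)$ is stationary and independent of these vectors. We assume that there is $\kappa\ge1$ such that, for every $k$ and every event $F$ determined by $\theta_{k+1},\theta_{k+2},\dots$,
\begin{equation}\label{mix}
\kappa^{-1}\PP(F)\le \PP(F\mid\theta_0,\dots,\theta_k)\le\kappa\,\PP(F).
\end{equation}
For i.i.d. $\theta_k$ we take $\kappa=1$. For a Markov chain with positive transition probabilities some finite $\kappa$ exists. Different channels may be dependent, so packets that carry several signals are included.

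The actuators and sensors are divided among $r$ stations, each owning at least one of both. The blocks that belong to station $i$ are written $B_i$, $C_i$, $N_{i,k}$, $\Gamma_{i,k}$, $u_{i,k}$, $y_{i,k}$. Station $i$ is given acknowledgments for an arbitrary, possibly empty, set of channels ${\cal A}_i\subseteq\Im=\{1,\dots,m\}$. A \emph{decentralized controller} makes $u_{i,k}$ a Borel function of
\[
y_{i,t},\ \Gamma_{i,t}\quad(t\le k),\qquad \nu_{l,t}\quad(l\in{\cal A}_i,\ t<k).
\]
The plant is \emph{stabilizable} if such a controller achieves $\sup_k\E(|x_k|^2+|u_k|^2)<\infty$. All controllers are required to have $\E|u_k|^2<\infty$ for each $k$. Throughout, $\|\cdot\|$ is the Frobenius norm.

A pair $\alpha=(i,k)$ is called a \emph{node}. For $\alpha=(i,k)$ and $\beta=(j,t)$ put
\[
O_\alpha=\Gamma_{i,k}C_iA^k,\qquad G_{\alpha\beta}=\Gamma_{i,k}C_iA^{k-t-1}B_jN_{j,t}\quad(t<k),
\]
and $G_{\alpha\beta}=0$ if $t\ge k$. If $y^0$ denotes the output under zero input, then
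\begin{equation}\label{io}
y_\alpha=y^0_\alpha+\sum_\beta G_{\alpha\beta}u_\beta .
\end{equation}
We attach three objects to $\alpha=(i,k)$.
\begin{itemize}
\item Its \emph{parents} are $(i,k-1)$, if $k\ge1$, and the nodes $\beta$ with $G_{\alpha\beta}\ne0$. The set ${\cal P}_\alpha$ consists of $\alpha$, its parents, their parents, and so on.
\item Its \emph{record} consists of $\Gamma_{i,k}$, the bits $\nu_{l,k-1}$ with $l\in{\cal A}_i$, if $k\ge1$, and all the matrices $G_{\alpha\beta}$.
\item Its \emph{view} $\omega_\alpha$ is the list of the nodes in ${\cal P}_\alpha$ with their records.
\end{itemize}
A view depends only on the erasures and takes finitely many values. An \emph{informed controller} makes $u_\alpha$ a Borel function of $\omega_\alpha$ and $(y_\beta)_{\beta\in{\cal P}_\alpha}$. Every decentralized controller is informed.

Finally, a \emph{plan} of length $L$ is a choice of gain matrices $K_{\alpha\beta}(\omega_\alpha)$ for the nodes with $k<L$. It defines
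\begin{equation}\label{plan}
V_\alpha=\sum_{\beta\in{\cal P}_\alpha}K_{\alpha\beta}(\omega_\alpha)O_\beta,\qquad
\Phi=A^L+\sum_{k=0}^{L-1}\sum_{i=1}^rA^{L-1-k}B_iN_{i,k}V_{(i,k)} .
\end{equation}
In the absence of noise, the inputs $u_\alpha=V_\alpha x_0$ give $x_L=\Phi x_0$. Set
\begin{equation}\label{H}
H_L=\min_{\text{plans}}\ \E\|\Phi\|^2 .
\end{equation}
Since $\Phi$ is affine in finitely many unknown gains, (\ref{H}) is a linear least squares problem.

For $s\le k$, let $\omega^s_\alpha$ be the view of $\alpha=(i,k)$ formed as if time began at $s$. We start with the lower bound.

\head{Proposition (P1)} The following hold.\\
a) Under an informed controller, $u_\alpha$ is a function of $\omega_\alpha$ and $Y_\alpha=(y^0_\beta)_{\beta\in{\cal P}_\alpha}$.\\
b) The view $\omega_\alpha$ determines $\omega_\alpha^s$. Conversely, $\omega^s_\alpha$ and $\theta_0,\dots,\theta_{s-1}$ determine $\omega_\alpha$.
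\pf a) Use induction on time. Let $\beta\in{\cal P}_\alpha$ and $G_{\beta\beta'}\ne0$. Then ${\cal P}_{\beta'}\subseteq{\cal P}_\alpha$, and both $G_{\beta\beta'}$ and $\omega_{\beta'}$ can be read from $\omega_\alpha$. By (\ref{io}), $y_\beta$ is a function of $(\omega_\alpha,Y_\alpha)$, and hence so is $u_\alpha$.

b) Time decreases along a chain of parents. Thus the nodes listed in $\omega^s_\alpha$ are the members of ${\cal P}_\alpha$ of time at least $s$. Their records are obtained by deleting whatever concerns packets sent before $s$. The deleted items are functions of the retained matrices $\Gamma_{j,t}$ and of $\theta_0,\dots,\theta_{s-1}$. These data also identify the parents of time less than $s$, whose views depend on $\theta_0,\dots,\theta_{s-1}$ only. \epf

\head{Proposition (P2)} Every informed controller satisfies
\[
\E|x_k|^2\ge\frac{\lambda_{\min}(Q)}{\kappa}\sum_{L=0}^{k-1}H_L .
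\]
\pf Let $\E_\theta$ and $\Cov_\theta$ denote conditioning on the erasures, and fix $1\le s\le k$. Conditionally, $(Y_\alpha,w_{s-1})$ is Gaussian with a law that depends only on $\omega_\alpha$. The conditional mean of $w_{s-1}$ given $Y_\alpha$ is therefore affine in $Y_\alpha$, and P1a) gives
\[
\E_\theta[u_\alpha w_{s-1}^T]=K_\alpha\Cov_\theta(Y_\alpha,w_{s-1}),\qquad
K_\alpha=\Cov_\theta(u_\alpha,Y_\alpha)\Cov_\theta(Y_\alpha)^{+}.
\]
Here $+$ is the pseudoinverse, and $K_\alpha$ depends only on $\omega_\alpha$. The block $\Cov_\theta(y^0_{j,t},w_{s-1})$ equals $\Gamma_{j,t}C_jA^{t-s}Q$ if $t\ge s$, and is zero otherwise.

Substitute this in (\ref{plant}) and write $\E_\theta[x_kw_{s-1}^T]=\Phi_sQ$. By P1b), for each fixed value of $\theta_0,\dots,\theta_{s-1}$, the matrix $\Phi_s$ has the form (\ref{plan}) for a plan of length $k-s$ run on $\theta_s,\theta_{s+1},\dots$ Stationarity and (\ref{mix}) give $\E\|\Phi_s\|^2\ge H_{k-s}/\kappa$. The $w_{s-1}$ are independent, so Bessel's inequality yields
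\[
\E_\theta|x_k|^2\ge\sum_{s=1}^k\operatorname{tr}(\Phi_sQ\Phi_s^T).
\]
It remains to take expectations. \epf

The matching construction rests on the following fact about sums of signals of very different sizes.

\head{Lemma (L1)} Let $F_1,\dots,F_q$ be finite subsets of a Euclidean space, and let
\[
Z_j=\{0\}\cup\{2^sf:\ s\in\mathbb{Z},\ f\in F_j\}.
\]
Suppose that summation is injective on $Z_1\times\dots\times Z_q$. Then there is $c>0$ such that any two distinct tuples $z,z'$ satisfy
\[
\Big|\sum_jz_j-\sum_jz'_j\Big|\ge c\max_{j:\,z_j\ne z'_j}\max(|z_j|,|z'_j|).
\]
\pf Otherwise there is a sequence of pairs for which the left side, divided by the maximum, tends to zero. Replace by zero the components in which the two tuples agree. Rescale by a power of two so that the maximum lies in $[1,2)$. Along a subsequence all components converge and the maximum is always attained at the same place, say by $z_1$.

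Each $Z_j$ is closed and its nonzero points are isolated. The limit of $z_1$ is nonzero and $z_1\ne z_1'$ along the sequence, so $z_1$ and $z'_1$ have different limits. The two limit tuples are thus distinct and have the same sum, a contradiction. \epf

We now turn a given plan of length $L$ into a decentralized controller. There are three parameters: an accuracy $\epsilon\in(0,1]$, an integer $J$, and a power of two $\varrho$. Time is cut into \emph{epochs}, each made of $J$ \emph{blocks} of length $L$. All memory is erased between epochs, so we describe the first one. In every block the stations try to execute the plan. Accordingly, records, views and the gains $K_{\alpha\beta}$ are counted from the start of the current block. The matrices $O_\alpha$ are counted from the start of the epoch.

\smallskip\noindent\emph{Blind nodes.} A node $(i,k)$ is \emph{blind} unless
\begin{equation}\label{parity}
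O_{(i,k)}=\sum_{t<k}M_tO_{(i,t)}
\end{equation}
for some matrices $M_t$. When they exist, fix them as functions of $\Gamma_{i,0},\dots,\Gamma_{i,k}$. A station can tell which of its nodes are blind. Each blind node enlarges the span of the rows of the $O_{(i,t)}$, so an epoch has at most $nr$ blind nodes, whatever $J$ is. From a blind node to the end of its block, the station applies zero input. All other nodes are \emph{active}.

\smallskip\noindent\emph{Tables.} A \emph{table} for $\alpha$ lists some nodes $\beta$ of the current block, none later than $\alpha$. It gives each of them a formal record and a vector $z_\beta$ of the size of $y_\beta$. In a formal record each item takes one of its finitely many possible values, with no consistency required.

To round a table, take the least power of two $2^s\ge\varrho$ that bounds the moduli of all coordinates of its vectors. Then round each coordinate toward zero to a multiple of $\epsilon2^s$. The result is specified by $s$ and by a symbol $\tau$, which comprises the nodes, the records and the vectors divided by $2^s$. The symbols form a finite set that does not depend on $\varrho$.

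Let $\omega$ be the list of records in a rounded table. The plan prescribes the input
\[
\sum_\beta K_{\alpha\beta}(\omega)z_\beta=2^s\varphi_\alpha(\tau),
\]
where the gains are taken to be zero if $\omega$ is not a possible view.

\smallskip\noindent\emph{Codewords.} For a node $\alpha=(i,k)$ that is not blind and an earlier node $\beta$, put
\[
\tilde G_{\alpha\beta}=\begin{cases}G_{\alpha\beta}&\text{if $\beta$ is in the block of $\alpha$,}\\
G_{\alpha\beta}-\sum_{t<k}M_tG_{(i,t)\beta}&\text{if $\beta$ is in an earlier block.}\end{cases}
\]
Let ${\cal G}_{\alpha\beta}$ be the finite set of its values over all erasure patterns. The entries of all these matrices generate a countable field $\mathbb F$. For every node $\beta$ of the epoch and every symbol $\tau$, choose a vector $f_\beta(\tau)$ with
\[
|f_\beta(\tau)-\varphi_\beta(\tau)|\le\epsilon,
\]
in such a way that the coordinates of all these vectors together are linearly independent over $\mathbb F$. This can be done one coordinate at a time, since each choice has to avoid only a countable set. Define
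\[
Z_{\alpha\beta}=\{0\}\cup\{2^sGf_\beta(\tau):\ s\in\mathbb Z,\ G\in{\cal G}_{\alpha\beta},\ \tau\text{ a symbol}\},
\]
and define $Z^\varrho_{\alpha\beta}$ in the same way with the restriction $2^s\ge\varrho$. Linear independence has three consequences.
\begin{itemize}
\item Summation is injective on $\prod_\beta Z_{\alpha\beta}$, so L1 applies. In particular, distinct tuples of $\prod_\beta Z^\varrho_{\alpha\beta}$ have sums at distance at least $c'\varrho$, with $c'>0$ independent of $\varrho$.
\item $Gf_\beta(\tau)=0$ only if $G=0$.
\item For $\beta$ in the block of $\alpha$, a nonzero element of $Z_{\alpha\beta}$ determines $(s,G,\tau)$. Indeed, $2^sGf_\beta(\tau)=2^{s'}G'f_\beta(\tau')\ne0$ forces $\tau=\tau'$ and $2^sG=2^{s'}G'$. Both $G$ and $G'$ arise from one fixed matrix by setting entries to zero, so $s=s'$ and $G=G'$.
\end{itemize}

\smallskip\noindent\emph{The controller.} An active node $\alpha=(i,k)$ performs three steps.
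\begin{enumerate}
\item It forms the residual $e_\alpha=y_\alpha-\sum_{t<k}M_t\tilde y_{i,t}$. Here $\tilde y_{i,t}=y_{i,t}$ for $t$ in an earlier block. For $t$ in the current block, $\tilde y_{i,t}$ is the vector $z_{(i,t)}$ computed in step 2 at that time.
\item It finds $\hat g_\beta\in Z^\varrho_{\alpha\beta}$ that minimize $|e_\alpha-\sum_\beta\hat g_\beta|$, with ties broken by a fixed rule. For $\beta$ in the current block with $\hat g_\beta\ne0$, it reads from $\hat g_\beta$ the matrix $G_{\alpha\beta}$ and the rounded table of $\beta$. If $\hat g_\beta=0$, it takes $G_{\alpha\beta}$ to be zero. It sets $z_\alpha=y_\alpha-\sum\hat g_\beta$, where this sum is over the current block only.
\item It merges the tables it has read with the table of $(i,k-1)$, if that node is in the block. Duplicate entries are resolved by a fixed rule. It adds its own record and $z_\alpha$, rounds the table to $(s,\tau)$, and applies $u_\alpha=2^sf_\alpha(\tau)$.
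\end{enumerate}

This controller is decentralized. Let $\Omega$ be the Euclidean norm of the vector formed by all $w_k,v_k$ of the epoch.

\head{Lemma (L2)} There are $c_0\in(0,1]$ and $c_1$, which may depend on $\epsilon$ and $J$ but not on $\varrho$, such that for every erasure pattern:\\
a) $|x_{k+1}|+|u_k|\le c_1(|x_0|+\varrho+\Omega)$ for $0\le k<JL$;\\
b) if $\Omega\le c_0\varrho$, every active node finds $\hat g_\beta=\tilde G_{\alpha\beta}u_\beta$ for all $\beta$.
\pf a) The zero tuple competes in step 2, so $|\sum_\beta\hat g_\beta|\le2|e_\alpha|$. Comparison with the zero tuple in L1 bounds each $|\hat g_\beta|$ by a constant times $|e_\alpha|$. A nonzero $\hat g_\beta=2^sGf_\beta(\tau)$ has norm at least a constant times $2^s$, and the table read from it has coordinates of modulus at most $2^s$. This holds whether or not the decoding is correct. By induction on $k$, all vectors handled by station $i$, including $u_{i,k}$, are bounded by a constant times $\varrho+\max_{t\le k}|y_{i,t}|$. A second induction, using (\ref{plant}), gives a).

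b) Use induction on time. The earlier nodes of station $i$ in the current block are active and have decoded correctly. Hence no $\tilde y_{i,t}$ contains a contribution from the inputs of the current block. By (\ref{parity}), $x_0$ cancels in the residual, and
\[
\Big|e_\alpha-\sum_\beta\tilde G_{\alpha\beta}u_\beta\Big|\le c''\Omega
\]
with $c''$ independent of $\varrho$. Every $\tilde G_{\alpha\beta}u_\beta$ belongs to $Z^\varrho_{\alpha\beta}$. If $c''c_0<c'/2$, the true tuple is the unique minimizer. \epf

The constants of L2 may be very large. What matters next is that, after correct decoding, a single block obeys bounds that do not involve them.

\head{Lemma (L3)} There is $c_2\ge1$, depending only on the plant and the plan, with the following property. Let $\Omega\le c_0\varrho$, and let $\xi$ and $\xi^+$ be the states at the beginning and the end of a block. Then
\[
|\xi^+|\le c_2(|\xi|+\varrho).
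\]
If the block has no blind node and $\Phi$ is the matrix (\ref{plan}) for its erasures, then also
\[
|\xi^+-\Phi\xi|\le c_2(\epsilon|\xi|+\varrho).
\]
\pf The implied constants in this proof depend only on the plant and the plan. Let the block begin at $k_0$. By L2b), an active node $\alpha=(i,k)$ removes from $y_\alpha$ exactly the effect of the inputs of the block. Since $\Omega\le\varrho$,
\[
z_\alpha=\Gamma_{i,k}C_iA^{k-k_0}\xi+O(\varrho).
\]
Every vector in a table comes from one of these by at most $L$ roundings, and rounding does not increase moduli. So every scale $2^s$ used in the block is $O(|\xi|+\varrho)$. As $f_\alpha(\tau)=O(1)$, the first bound follows.

If there is no blind node, all nodes are active, and $G_{\alpha\beta}u_\beta=0$ only when $G_{\alpha\beta}=0$. Each node then obtains its true record and the tables of exactly its parents. By induction, its table lists its true view. The vector stored there for $\beta=(j,t)$ differs from $\Gamma_{j,t}C_jA^{t-k_0}\xi$ by $O(\epsilon|\xi|+\varrho)$. Replacing $\varphi_\alpha$ by $f_\alpha$ adds an error of the same order. Thus $u_\alpha=V_\alpha\xi+O(\epsilon|\xi|+\varrho)$, with $V_\alpha$ counted from $k_0$, and the second bound follows. \epf

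\head{Theorem (Reduction)} Consider the plant (\ref{plant}) with Gaussian noise, $Q>0$ and stationary erasures satisfying (\ref{mix}). Let $W,U>0$. For any stations and any sets ${\cal A}_i$, these statements are equivalent:\\
1) some informed controller has $\displaystyle\liminf_{T\to\infty}\frac1T\sum_{k<T}\E\,(x_k^TWx_k+u_k^TUu_k)<\infty$;\\
2) $\sum_LH_L<\infty$;\\
3) $H_L<1/\kappa$ for some $L\ge1$;\\
4) the plant is stabilizable by a decentralized controller.\\
When they hold, the controller in 4) can be taken periodic, using only the data of the current period.
\pf P2 shows that 1) implies 2). Clearly 2) implies 3), and 4) implies 1). Assume 3), and build the controller above from an optimal plan. We choose $\epsilon$, $J$ and $\varrho$ in this order.

Let $\Phi_j$ be the matrix (\ref{plan}) of block $j$, and put $\psi_j=\|\Phi_j\|+c_2\epsilon$. Choose $\epsilon$ so that $\chi=\kappa\,\E\psi_1^2<1$. By (\ref{mix}), the conditional mean of $\psi_j^2$, given all that precedes block $j$, is at most $\chi$.

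At most $nr$ blocks of an epoch contain a blind node. On the event $\Omega\le c_0\varrho$, L3 therefore gives $|x_{JL}|\le\Lambda|x_0|+c_3\varrho$, where $c_3$ is a constant and
\[
\Lambda^2=\sum_{{\cal E}\subseteq\{1,\dots,J\},\ |{\cal E}|\le nr}c_2^{2|{\cal E}|}\prod_{j\notin{\cal E}}\psi_j^2 .
\]
Let $\E'$ denote conditioning on all that precedes the epoch, including its initial state. Successive conditioning yields
\[
\E'\Lambda^2\le(J+1)^{nr}c_2^{2nr}\chi^{J-nr}.
\]
Since $c_2$ does not depend on $J$, we can choose $J$ so that this is at most $1/8$.

This fixes $c_0$ and $c_1$. On the event $\Omega>c_0\varrho$ we use L2a). The variable $\Omega$ is independent of the past and has finite second moment, so
\[
\E'|x_{JL}|^2\le\Big(\frac14+2c_1^2\,\PP(\Omega>c_0\varrho)\Big)|x_0|^2+c_4(\varrho)
\]
with $c_4(\varrho)$ finite. Choose $\varrho$ so that the coefficient of $|x_0|^2$ is at most $1/2$. The same inequality holds for every epoch. Hence the second moment of the state is bounded at the starts of the epochs, and L2a) bounds states and inputs in between. \epf

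The theorem gives no bound on $L$, so statement 3) is not by itself a finite test. We now derive one under the following hypothesis.

\head{Assumption (A)} The sensors are reliable, that is, $\Gamma_k=\Id$. All the bits $\nu_{l,k}$ are independent, with means $\bar\nu_l\in(0,1)$. For every station $i$ and channel $l$, $C_iA^{d-1}b_l\ne0$ for some $d\ge1$.
\medskip

Let $D\le n$ be the least integer such that $d\le D$ can be taken for all pairs $(i,l)$. For channels $h,l$, with $h$ owned by station $i$, define the delay
\[
d_{hl}=\begin{cases}1&\text{if }l\in{\cal A}_i,\\ \min\{d\ge1:\ C_iA^{d-1}b_l\ne0\}&\text{otherwise.}\end{cases}
\]
The bit $\nu_{l,t}$ can be read from the record of $(i,t+d_{hl})$. In particular, every view at time $k$ determines $N_0,\dots,N_{k-D}$. Also, if a packet of station $j$ arrives at a time $t\le k-D$, then $(j,t)\in{\cal P}_{(i,k)}$ for every $i$.

Let $q_i$ be the product of $1-\bar\nu_l$ over the channels of station $i$. The eigenvector condition is
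\begin{equation}\label{eig}
|\lambda|^2\prod_{i:\,C_iv\ne0}q_i<1\qquad\text{whenever }Av=\lambda v,\quad 0\ne v\in\mathbb C^n,
\end{equation}
where an empty product equals one.

We say that \emph{known states can be regulated} if, for the noise-free plant and each fixed $x_0$, there are inputs $u_\alpha$, functions of $\omega_\alpha$, such that $\sum_k\E(|x_k|^2+|u_k|^2)<\infty$. By superposition they can be taken linear in $x_0$. We then write $u_\alpha=\hat V_\alpha x_0$ and $x_k=\Psi_kx_0$.

\head{Lemma (L4)} Under (A), the plant is stabilizable if and only if (\ref{eig}) holds and known states can be regulated.
\pf Suppose that the plant is stabilizable, so that $H_L\to0$. Let $Av=\lambda v$. Consider the event that every station with $C_iv\ne0$ loses all its packets before time $L$. On this event, no node of such a station lies in ${\cal P}_\alpha$ for a node $\alpha$ of another station. Hence $V_\alpha v=0$ for the stations with $C_iv=0$, and $\Phi v=\lambda^Lv$ for every plan. So $H_L$ is at least the $L$th power of the left side of (\ref{eig}), which proves (\ref{eig}).

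Next choose $L$ with $\|A^D\|^2H_L<1$. From a known state, run an optimal plan and then apply zero input for $D$ steps. The state is now a function of the view of each station, so the procedure can be repeated. Second moments decay geometrically, and thus known states can be regulated.

For the converse, let ${\cal S}_k$ be the set of stations that had a packet delivered at some time in $[n-1,k-D]$. For a set ${\cal S}$ of stations, let ${\cal N}({\cal S})$ be the intersection of the unobservable subspaces of $(A,C_j)$, $j\in{\cal S}$, with ${\cal N}(\emptyset)=\R^n$. Let $\Pi_k$ be the orthogonal projector onto ${\cal N}({\cal S}_k)$, and put $\Pi_{-1}=\Id$.

A view $\omega_\alpha$ at time $k$ determines $\Pi_s$ for $s\le k$. Moreover, ${\cal P}_\alpha$ contains $(j,0),\dots,(j,n-1)$ for all $j\in{\cal S}_k$. The rows of $\Id-\Pi_s$ are therefore combinations of the rows of the $O_\beta$, $\beta\in{\cal P}_\alpha$. With a superscript $s$ marking regulation started at time $s$, it follows that
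\[
V_\alpha=\sum_{s=0}^k\hat V^s_\alpha A^s(\Pi_{s-1}-\Pi_s)
\]
defines a plan. For this plan,
\[
\Phi=A^L\Pi_{L-1}+\sum_{s=0}^{L-1}\Psi^s_{L-s}A^s(\Pi_{s-1}-\Pi_s).
\]
At most $r$ terms of the sum are nonzero, and $\Psi^s_{L-s}$ is independent of $(\Pi_{s-1},\Pi_s)$. Also, $\Pi_{s-1}-\Pi_s=\Pi_{s-1}(\Id-\Pi_s)$. With $\pi_s=\E\|A^s\Pi_{s-1}\|^2$ we obtain
\begin{equation}\label{conv}
H_L\le(r+1)\Big(\pi_L+\sum_{s=0}^{L-1}\pi_s\,\E\|\Psi_{L-s}\|^2\Big).
\end{equation}

For large $s$, the probability that ${\cal S}_{s-1}={\cal S}$ is at most $(\prod_{j\notin{\cal S}}q_j)^{s-D-n+1}$. The subspace ${\cal N}({\cal S})$ is $A$-invariant, and its complex eigenvectors satisfy $C_jv=0$ for $j\in{\cal S}$. By (\ref{eig}), each eigenvalue of $A$ on it has $|\lambda|^2\prod_{j\notin{\cal S}}q_j<1$. Hence $\pi_s$ is summable. By (\ref{conv}) so is $H_L$, and Theorem (Reduction) applies. \epf

As in \cite{GaroneProofs}, for $I\subseteq\Im$ let $N_I$ be the value of $N_k$ when exactly the packets in $I$ arrive, and let $\eta_I^2$ be its probability. A \emph{word} is a sequence of $D-1$ subsets of $\Im$. Read as the arrivals at times $0,\dots,D-2$, a word determines the views $\omega_{(i,D-1)}$.

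Let ${\cal X}$ be the space of maps from words to $\R^n$. Let ${\cal U}$ be the space of maps from words to $\R^m$ whose block $i$ depends on the word only through $\omega_{(i,D-1)}$. Both are finite-dimensional, and we fix bases in them. Define matrices ${\sf A}_I,{\sf B}_I$ by
\[
({\sf A}_{I_0}{\sf x}+{\sf B}_{I_0}{\sf u})(I_1,\dots,I_{D-1})
=A\,{\sf x}(I_0,\dots,I_{D-2})+BN_{I_{D-1}}{\sf u}(I_0,\dots,I_{D-2}).
\]
For $D=1$ this reads ${\sf A}_I=A$ and ${\sf B}_I=BN_I$.

\head{Lemma (L5)} Under (A), known states can be regulated if and only if there are ${\sf S}>0$ and ${\sf K}$ such that
\begin{equation}\label{lyap}
{\sf S}>\sum_{I\subseteq\Im}\eta_I^2\,({\sf A}_I+{\sf B}_I{\sf K})^T{\sf S}\,({\sf A}_I+{\sf B}_I{\sf K}).
\end{equation}
\pf Let $k\ge D-1$. By P1b), $\omega_{(i,k)}$ carries the same information as $N_0,\dots,N_{k-D}$ together with $\omega^{k-D+1}_{(i,k)}$. So the allowed inputs $u_k$ are exactly those obtained as follows: choose ${\sf u}_k\in{\cal U}$ as a function of $N_0,\dots,N_{k-D}$, and evaluate it at the word of the last $D-1$ arrivals. Represent the noise-free state $x_k$ by ${\sf x}_k\in{\cal X}$ in the same way. Then
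\[
{\sf x}_{k+1}={\sf A}_I{\sf x}_k+{\sf B}_I{\sf u}_k,
\]
where $I$ is the arrival set at time $k-D+1$, which is independent of $({\sf x}_k,{\sf u}_k)$. Every word has positive probability, so the second moments of $(x_k,u_k)$ and $({\sf x}_k,{\sf u}_k)$ agree up to constant factors.

If (\ref{lyap}) holds, use zero input before time $D-1$ and ${\sf u}_k={\sf K}{\sf x}_k$ afterwards. The second moments decay geometrically.

Conversely, start from any element of ${\cal X}$. After $D-1$ steps of zero input it has become a constant map, that is, a known state, which can be regulated. So the cost $\sum_k\E(|{\sf x}_k|^2+|{\sf u}_k|^2)$ can be made finite from every initial condition. The matrices of the optimal finite horizon costs follow the Riccati recursion, and they are nondecreasing and bounded. Their limit ${\sf S}$, with the minimizing gain ${\sf K}$, equals $\Id+{\sf K}^T{\sf K}$ plus the right side of (\ref{lyap}). \epf

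The test becomes much smaller when relaying cannot speed up the news of a loss, that is, when
\begin{equation}\label{tri}
d_{hl}\le d_{hh'}+d_{h'l}\qquad\text{for all channels }h,h',l .
\end{equation}
Put $\sigma_l^2=(1-\bar\nu_l)/\bar\nu_l$ and $E_{h,k}=A^kb_hb_h^T(A^k)^T$.

\head{Lemma (L6)} Under (A) and (\ref{tri}), known states can be regulated if and only if there are an $n\times n$ matrix $Y>0$ and $\Delta=\diag(\delta_1,\dots,\delta_m)>0$ such that
\begin{align}
AYA^T&<Y+B\Delta B^T,\label{s1}\\
\sigma_l^2\delta_lE_{l,D-1}&<Y_l:=Y+\sum_{h=1}^m\ \sum_{k=d_{hl}}^{D-1}\delta_hE_{h,D-1-k},\qquad l=1,\dots,m.\label{s2}
\end{align}
\pf We first check that the view at time $k$ of the owner of channel $h$ carries the same information as
\begin{equation}\label{bits}
\{\nu_{l,t}:\ t+d_{hl}\le k\}.
\end{equation}
The records of that station determine these bits and involve no others. If a node of time $t'$ is a parent through channel $h'$, then $t'+d_{hh'}\le k$. By induction its view depends only on bits with $t+d_{h'l}\le t'$, and these belong to (\ref{bits}) by (\ref{tri}).

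Let $a_{l,k}$ be $\bar\nu_l$ times the command sent on channel $l$, and let $\zeta_{l,k}=(\nu_{l,k}/\bar\nu_l-1)a_{l,k}$. The noise-free plant becomes
\begin{equation}\label{zeta}
x_{k+1}=Ax_k+B(a_k+\zeta_k).
\end{equation}
The $\zeta_{l,k}$ are centered and mutually orthogonal, with $\E\zeta_{l,k}^2=\sigma_l^2\E a_{l,k}^2$.

A \emph{response} to channel $l$ is a pair of square summable deterministic sequences $X_l(k)\in\R^n$ and $g_l(k)=(g_{hl}(k))_h\in\R^m$, $k\ge1$, such that
\[
X_l(1)=b_l,\qquad X_l(k+1)=AX_l(k)+Bg_l(k),\qquad g_{hl}(k)=0\ \text{ for }k<d_{hl}.
\]
We show that both properties in the lemma are equivalent to the following one.

\smallskip\noindent$(\ast)$ The pair $(A,B)$ is stabilizable, and there are responses to all channels for which the matrix ${\cal M}_{hl}=\sigma_l^2\sum_kg_{hl}(k)^2$ has spectral radius less than one.

\smallskip\emph{Regulation implies $(\ast)$.} Taking expectations in (\ref{zeta}) shows that $(A,B)$ is stabilizable. Start from $x_0=0$ with $a_{h,0}=1$ for all $h$. Apply zero input until time $D$, and then regulate the state, which is known by that time. The numbers $e_l=\sum_k\E a_{l,k}^2$ are finite and positive. Define
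\[
g_l(k)=\frac{\sum_t\E[\zeta_{l,t}a_{t+k}]}{\sigma_l^2e_l},\qquad
X_l(k)=\frac{\sum_t\E[\zeta_{l,t}x_{t+k}]}{\sigma_l^2e_l}.
\]
The initial condition and the recursion follow from (\ref{zeta}). If $k<d_{hl}$, then $\nu_{l,t}$ is independent of $(a_{l,t},a_{h,t+k})$, so $g_{hl}(k)=0$.

Consider random sequences with the inner product $\sum_{t\ge0}\E[\,\cdot\,\cdot\,]$. The shifted sequences $(\zeta_{l,t-k})_t$, with $k\ge1$ and padded with zeros, are orthogonal. They have squared norms $\sigma_l^2e_l$ and vanish at $t=0$. Bessel's inequality shows that $X_l$ and $g_l$ are square summable and that $e_h\ge1+\sum_l{\cal M}_{hl}e_l$. Hence the spectral radius of ${\cal M}$ is less than one.

\smallskip\emph{$(\ast)$ implies regulation.} Take a square summable solution of $\bar x_{k+1}=A\bar x_k+B\bar a_k$ with $\bar x_0=x_0$. Set
\[
a_k=\bar a_k+\sum_l\sum_{t<k}g_l(k-t)\zeta_{l,t},\qquad\text{so that}\qquad
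x_k=\bar x_k+\sum_l\sum_{t<k}X_l(k-t)\zeta_{l,t}.
\]
By induction and (\ref{tri}), $a_{h,k}$ depends only on the bits (\ref{bits}). By orthogonality, the vector with entries $e_h=\sum_{k\le T}\E a_{h,k}^2$ satisfies $e\le\bar e+{\cal M}e$, where $\bar e_h=\sum_k\bar a_{h,k}^2$. It is therefore bounded as $T\to\infty$. Orthogonality then gives $\sum_k\E|x_k|^2<\infty$ as well.

\smallskip\emph{$(\ast)$ is equivalent to (\ref{s1})--(\ref{s2}).} Write $S=Y^{-1}$. We use the identity
\[
\min_g\big\{(z+Fg)^TS(z+Fg)+g^T\Sigma^{-1}g\big\}=z^T(Y+F\Sigma F^T)^{-1}z,\qquad\Sigma>0.
\]
Together with Schur complements, it shows that (\ref{s1}) holds if and only if some $K$ satisfies
\begin{equation}\label{det}
S>(A+BK)^TS(A+BK)+K^T\Delta^{-1}K.
\end{equation}
It also shows that (\ref{s2}) holds if and only if
\begin{equation}\label{short}
\sigma_l^2\delta_l\,\min\Big\{X_l(D)^TSX_l(D)+\sum_{k<D}g_l(k)^T\Delta^{-1}g_l(k)\Big\}<1 .
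\end{equation}
Here the minimum is over the inputs before time $D$ that respect the delays, and its value is $(A^{D-1}b_l)^TY_l^{-1}A^{D-1}b_l$. Finally, the nonnegative matrix ${\cal M}$ has spectral radius less than one if and only if some $\Delta>0$ satisfies $\sum_h{\cal M}_{hl}/\delta_h<1/\delta_l$ for all $l$, that is,
\begin{equation}\label{long}
\sigma_l^2\delta_l\sum_kg_l(k)^T\Delta^{-1}g_l(k)<1 .
\end{equation}

Given (\ref{det}) and (\ref{short}), use the minimizer before time $D$ and the feedback $K$ afterwards. By (\ref{det}), $A+BK$ is stable, and the weighted input energy from time $D$ on is at most $X_l(D)^TSX_l(D)$. This gives (\ref{long}).

Conversely, assume $(\ast)$ and choose $\Delta$ as in (\ref{long}). For small $\epsilon'>0$, (\ref{long}) remains true when $\epsilon'|X_l(k)|^2$ is added to each term. Let $S>0$ be the optimal cost matrix of the deterministic LQ problem for $(A,B)$ with weights $\epsilon'\Id$ and $\Delta^{-1}$. Its Riccati equation gives (\ref{det}), and its optimality from time $D$ on gives (\ref{short}). \epf

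\head{Theorem (LMI)} Consider the plant (\ref{plant}) under (A). It is stabilizable by a decentralized controller if and only if (\ref{eig}) holds and there are ${\sf Y}>0$ and ${\sf Z}$ with
\begin{equation}\label{lmi}
\begin{bmatrix}
{\sf Y}&\ast&\cdots&\ast\\
\eta_\emptyset({\sf A}_\emptyset{\sf Y}+{\sf B}_\emptyset{\sf Z})&{\sf Y}&&0\\
\vdots&&\ddots&\\
\eta_\Im({\sf A}_\Im{\sf Y}+{\sf B}_\Im{\sf Z})&0&&{\sf Y}
\end{bmatrix}>0,
\end{equation}
where the first block column runs through all subsets of $\Im$. Moreover:\\
1) If (\ref{tri}) holds, then (\ref{lmi}) can be replaced by the $m+1$ inequalities (\ref{s1})--(\ref{s2}), each of order $n$.\\
2) If $C_ib_l\ne0$ for all $i,l$, then (\ref{lmi}) is feasible exactly when the centralized TCP-like condition of \cite{GaroneProofs} holds, namely when some $S>0$ and $K$ satisfy
\begin{equation}\label{central}
S>\sum_{I\subseteq\Im}\eta_I^2\big[(A+BN_IK)^TS(A+BN_IK)+W+K^TN_IUN_IK\big].
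\end{equation}
If in addition every pair $(A,C_i)$ is detectable, then (\ref{central}) alone is necessary and sufficient.
\pf With ${\sf Y}={\sf S}^{-1}$ and ${\sf Z}={\sf K}{\sf Y}$, a Schur complement turns (\ref{lmi}) into (\ref{lyap}). The main assertion thus follows from L4 and L5, and 1) follows from L6.

In case 2) we have $D=1$, and (\ref{lyap}) is (\ref{central}) without the terms in $W$ and $U$. These terms can be absorbed by multiplying $S$ by a large number. Furthermore, (\ref{central}) gives $S>\eta_\emptyset^2A^TSA$, so $|\lambda|^2\prod_iq_i<1$ for every eigenvalue. Under detectability, an eigenvector with $|\lambda|\ge1$ has $C_iv\ne0$ for all $i$, and (\ref{eig}) follows. \epf

The last statement shows that linear controllers cannot in general reach these regions, even if they are centralized.

\head{Proposition (P3)} Let (A) hold and let $C$ have rank one. If a controller $u_k=\sum_{t\le k}K_{kt}y_t$ with deterministic gains keeps $\E|x_k|^2$ bounded, then
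\[
|\det A|^2\le1+\sum_l\sigma_l^{-2}.
\]
\pf By linearity and independence, removing $w$, $v$ and the mean of $x_0$ does not increase second moments. We may thus use (\ref{zeta}). Stack $a_k$ and $\zeta_k$, $k<L$, into vectors $a$ and $\zeta$, omitting the coordinates where $a_{l,k}=0$ almost surely. Then $\zeta$ is uncorrelated with $x_0$ and has a diagonal covariance $\Sigma>0$. Put $z=a+\zeta$.

The map $(x_0,\zeta)\mapsto(x_0,z)$ is linear, deterministic and triangular with unit diagonal. Also, $x_L-A^Lx_0$ is a linear function of $z$. The joint covariance of $(x_L,z)$ therefore has determinant $|\det A|^{2L}\det P_0\det\Sigma$, and Fischer's inequality gives
\[
|\det A|^{2L}\det P_0\le\det\Cov(x_L)\,\det\Cov(\Sigma^{-1/2}z).
\]
The vector $\Sigma^{-1/2}a$ is a linear function of $L$ scalar outputs, so it lies in a fixed subspace of dimension at most $L$. The compression of $\Cov(\Sigma^{-1/2}z)$ to the orthogonal complement of this subspace is the identity. Its trace exceeds its order by at most $L\sum_l\sigma_l^{-2}$. Fischer's inequality and the arithmetic-geometric mean inequality now bound its determinant by $(1+\sum_l\sigma_l^{-2})^L$. Take $L$th roots and let $L\to\infty$. \epf

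\head{Example (E1)} Let $A=\lambda P$, where $\lambda>1$ and $P$ shifts coordinate $l$ to coordinate $l+1$ modulo $n$. Let $B=\Id$ and $\bar\nu_l=\bar\nu\in(0,1)$. Station $i$ drives coordinate $i$, measures it reliably, and receives at most its own acknowledgments. Then $D=n$ and $d_{hl}=1+((h-l)\bmod n)$, so (\ref{tri}) holds.

By averaging over cyclic shifts, we may take $\Delta=\Id$ and let $Y$ have constant diagonal $y$. The diagonal of (\ref{s1}) gives $(\lambda^2-1)y<1$. In (\ref{s2}), a term of the sum could reach the diagonal entry $l-1$ only if $h=l+k$ modulo $n$, but then $d_{hl}=k+1$ excludes it. Hence $\sigma_l^2\lambda^{2n-2}<y$. Conversely, these two inequalities make $Y=y\,\Id$ feasible, and they imply (\ref{eig}). So the plant is stabilizable if and only if
\[
\frac{\bar\nu}{1-\bar\nu}>\lambda^{2n-2}(\lambda^2-1).
\]
The centralized law $u_k=-Ay_k$ needs only $\bar\nu/(1-\bar\nu)>\lambda^2-1$.

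\head{Example (E2)} Keep the same $A$, $B$ and channels, with no acknowledgments. Now let every station measure through $C_i=(2,1,\dots,1)$. Then $C_ib_l\ne0$, and each pair $(A,C_i)$ is observable because $C_i$ annihilates no Fourier vector. Condition (\ref{central}) holds with $K=-A$ and $S$ a large multiple of the identity whenever $1-\bar\nu<\lambda^{-2}$. In that range the plant is stabilizable. By P3, a linear controller requires $1-\bar\nu\le n/(\lambda^{2n}-1)$. For $\lambda=2$ and $n=10$, the first bound is $1/4$ and the second is below $10^{-5}$.

\medskip
The results concern the stability region only. The controller uses the exact model and large codebooks, and its cost is not claimed to be close to optimal. Outside Assumption (A), we do not know whether the condition of Theorem (Reduction) can always be decided by a finite computation.

\end{document}
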